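# Under Bounded Variance, the Dimension-Free Sample Size for Stationary Points Is of Order ε⁻⁴, Even When Every Sample Function Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x)=\mathbb E[F(x,\zeta)]$ have an $L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta$. Suppose that the sample gradients have variance at most $\sigma^2$, with no bound on the curvature of the individual sample functions. An estimator receives $N$ independent sample functions in their entirety and has unlimited computing power. We prove that, for every $\sigma>0$ and $\varepsilon^2\le cL\Delta$, the sample size needed to find an $\varepsilon$-stationary point in every dimension is of order $L\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})$. Stochastic gradient descent attains this order with one gradient per sample function. If $f$ is convex with a minimizer of norm at most $r_0$, but the sample functions need not be convex, we prove a lower bound of order $\sqrt{Lr_0/\varepsilon}$ for every $\sigma>0$ and $\varepsilon\le cLr_0$. The hard problems have dimension exponential in a power of $1/\varepsilon$.

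## 1 Introduction

This paper concerns the amount of sampling needed to find an approximately stationary point of the problem

$$\min_{x\in\mathbb R^l}\ f(x):=\mathbb E[F(x,\zeta)] \tag{P}$$

where $f$ is smooth and is accessible only through sample functions $F(\cdot,\zeta_1),F(\cdot,\zeta_2),\dots$. The algorithms of [1] replace $f$ by sample averages

$$\hat f(x,N):=\frac1N\sum_{i=1}^N F(x,\zeta_i)$$

They evaluate the same sample functions repeatedly, at all design points of a regression and at later iterations. In that setting the objective is smooth, the sample functions need only be Lipschitz continuous, and the analysis is asymptotic.

It is natural to ask what this use of common random numbers can achieve with a finite sample. A whole function carries far more information than one gradient. How many sample functions are needed if each may be reused without limit?

We answer this question for bounds that do not depend on the dimension. Suppose that $\nabla f$ is $L$-Lipschitz, that $f(0)-\inf f\le\Delta$, and that $\nabla F(x,\zeta)$ has variance at most $\sigma^2$ at each $x$. For $\sigma>0$ and $\varepsilon^2\le cL\Delta$, we show that the number of completely known sample functions needed to find $x$ with $\|\nabla f(x)\|\le\varepsilon$ is of order

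$$\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big) \tag{1}$$

The upper bound is due to Ghadimi and Lan [9]; the lower bound is new. It covers every line search, trust region, smoothing or resampling scheme, and exact global optimization of sample averages. The sample functions in the hard problems are $C(\sqrt{L\Delta}+\sigma)$-Lipschitz. The dimension is exponential in a power of $1/\varepsilon$.

The closest earlier result is that of Arjevani et al. [3]. They prove a lower bound of order (1), in polynomial dimension, for algorithms that observe sample gradients at a limited number of points. Such a bound leaves open whether the obstacle is a shortage of data or a shortage of evaluations.

The model in which entire sample functions are revealed is the *global stochastic oracle* of Foster et al. [8]. For smooth objectives, the best published dimension-free lower bound that we know in this model is theirs, of order $\sigma^2/\varepsilon^2$. For convex sample functions and a minimizer of norm at most $r_0$, they show that $O(\sigma^2\varepsilon^{-2}\log^3(Lr_0/\varepsilon))$ samples suffice, and they ask whether convexity of the sample functions can be removed. It cannot. If only $f$ is convex, we prove that order $\sqrt{Lr_0/\varepsilon}$ samples are needed for every $\sigma>0$ and $\varepsilon\le cLr_0$. The negative results of [2, 12] are of a different kind, since they concern full-batch first-order methods and regularized minimizers of the sample average.

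Several ingredients of the proof have earlier origins:

- Chains of variables and the soft projection come from [4].
- Rarely informative samples and a smooth indicator of progress appear in [3].
- Maxima over random sets of nearly orthogonal vectors were used in [7].
- Encryption as a source of statistical lower bounds appears in [10].

The new step is a construction in which each sample function encrypts every stage of a chain with randomly chosen keys from the preceding stage, and withholds those keys itself. A complete sample function then advances the chain by at most one stage.

Section 2 fixes the notation. In Section 3, we construct such sample functions for a class of objective functions. In Section 4, we exhibit a nonconvex and a convex member of this class. In Section 5, we derive the sample size bounds.

## 2 Notation and Some Mathematical Background

Let $[m]:=\{1,\dots,m\}$, and let $\operatorname{Av}$ denote the uniform average over a finite set. The Euclidean norm and inner product on $\mathbb R^D$ are written $|z|$ and $z\cdot z'$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

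We first record a standard fact about expander graphs.

**Lemma 2.1.** *There is an absolute constant $d\ge2$ with the following property. Every finite set whose cardinality is a perfect square has permutations $\pi_1,\dots,\pi_d$ such that every real function $\varphi$ on the set satisfies*

$$\operatorname{Av}_\beta\big(\operatorname{Av}_{e\in[d]}\varphi(\pi_e\beta)\big)^2\le(\operatorname{Av}\varphi)^2+\tfrac1{16}\operatorname{Av}\varphi^2 \tag{2}$$

*Proof.* The Margulis–Gabber–Galil graph on $\mathbb Z_n^2$ is 8-regular and is generated by four permutations and their inverses. Its second eigenvalue is at most $5\sqrt2$ [11, Theorem 8.2]. After eight identity permutations are added, the averaging operator has norm less than $0.95$ on functions of mean zero. Its 30th power is an average of $d=16^{30}$ permutations and has norm at most $1/4$ on such functions. ∎

Until Section 5, fix integers $T\ge2$, $R\ge1$ and $b\ge1$, and set

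$$Q:=40RTb,\quad M:=d^{2T}Q^8,\quad \eta:=M^{-1},\quad p:=M^{-4},\quad q:=M^{5Q^{T+1}},\quad D:=\lceil4M^8\ln q\rceil \tag{3}$$

Elements of $\mathbb Z_q$ are called *symbols*. Let $\tau(s):=(s-\eta)_+-(-s-\eta)_+$.

**Lemma 2.2.** *There are unit vectors $w_\alpha\in\mathbb R^D$, $\alpha\in\mathbb Z_q$, such that, with*

$$\Psi(z):=z-\sum_\alpha\tau(w_\alpha\cdot z)\,w_\alpha$$

*the following properties hold whenever $|z|\le2$.*

**P 2.1.** *For $\lambda\ge\eta$, at most $8/\lambda^2$ symbols satisfy $|w_\alpha\cdot z|\ge\lambda$.*

**P 2.2.** *For every $\alpha$, $|w_\alpha\cdot\Psi(z)|\le2\eta$.*

**P 2.3.** *If no $|w_\alpha\cdot z|$ equals $\eta$, then the Jacobian $\Psi'(z)$ is symmetric, has norm at most 1, and satisfies*

$$\big|\Psi'(z)w_\alpha-\mathbf 1\{|w_\alpha\cdot z|<\eta\}\,w_\alpha\big|\le\eta\quad\text{for every }\alpha$$

*Proof.* Choose the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair has $|w_\alpha\cdot w_{\alpha'}|>M^{-4}$ with probability at most $2q^{-2}$. Hence we can fix vectors for which no pair does.

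Suppose that $S\ge1$ symbols satisfy $|w_\alpha\cdot z|\ge\lambda$. Summing these vectors with suitable signs gives $S\lambda\le2(S+S^2M^{-4})^{1/2}$. Since $M^{-4}\le\lambda^2/8$, it follows that $S\le8/\lambda^2$.

In particular, at most $8M^2$ terms of the sum defining $\Psi(z)$ are nonzero. Therefore $|w_\alpha\cdot\Psi(z)|\le\eta+16M^{-2}\le2\eta$.

Finally, $\Psi'(z)=I-\sum w_\alpha w_\alpha^{\mathsf T}$, where the sum is over the same terms. Their Gram matrix has norm at most $1+8M^{-2}\le2$. The cross terms in $\Psi'(z)w_\alpha$ have total length at most $8M^{-2}\le\eta$. This proves P 2.3. ∎

Next, we define the space of decision variables. For $t\in[T]$, let $V_t:=[M]^{T-t}$, and let $V$ be the disjoint union of these *levels*. The level $V_T$ consists of one node, the *root* $*$. Each $|V_t|$ is a perfect square, so we equip each level with permutations as in Lemma 2.1.

A *label* is a pair $\xi=(e,j)\in[d]\times[M]$. For $\beta\in V_t$ with $t\ge2$, the *child* of $\beta$ with label $\xi$ is

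$$\beta\xi:=(\pi_e\beta,\,j)\in V_t\times[M]=V_{t-1}$$

The map $\beta\mapsto\beta\xi$ is injective. If $(\beta,\xi)$ is uniformly distributed, then $\beta\xi$ is uniform on $V_{t-1}$. For $\beta\in V_1$ we put $\beta\xi:=\diamond$, an auxiliary node that carries no variables.

Let $\mathbb H:=(\mathbb R^D)^V$. On $\mathbb H$, and likewise on $\mathbb R^V$, we use the norm

$$\|y\|^2:=\sum_{t=1}^T\operatorname{Av}_{\beta\in V_t}|y_\beta|^2$$

Gradients refer to the corresponding inner product. Thus the block of a gradient at $\beta\in V_t$ is $|V_t|$ times the ordinary partial gradient. The space $\mathbb H$ is isometric to a Euclidean space. Let

$$\mathcal E:=\{y\in\mathbb H:|y_\beta|<2\text{ for all }\beta\}$$

A *secret* is a vector $a\in\mathbb Z_q^V$. It determines

$$u_\beta:=w_{a_\beta},\qquad s^a_\beta(y):=u_\beta\cdot y_\beta$$

At the auxiliary node we always use the constants $a_\diamond=0$, $y_\diamond=w_0$ and $s_\diamond=1$.

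## 3 Sample Functions That Conceal the Objective Function

In this section, we consider objective functions of the form

$$f_a(x):=P(x)+h_a(\rho(x)),\qquad h_a(y):=\Phi(y,s^a(y)) \tag{4}$$

We make the following assumptions. Apart from $f_a$ itself, none of the functions in them depends on $a$.

**A 3.1.** The function $\Phi:\mathcal E\times[-2,2]^V\to\mathbb R$ has a $C$-Lipschitz gradient. Every block of this gradient has length at most $C$.

**A 3.2.** There are a $C$-Lipschitz map $\mu:\mathcal E\to[0,1]^V$, a number $\theta\in[\frac1{8T},\frac12]$, and a $C$-Lipschitz function $g(z',z,s)$ with $|g|\le C$ that vanishes for $|s|\le\theta$, such that

$$s_\beta=0\quad\Longrightarrow\quad\nabla_{s_\beta}\Phi(y,s)=\mu_\beta(y)\operatorname{Av}_\xi\, g(y_{\beta\xi},y_\beta,s_{\beta\xi})$$

**A 3.3.** The map $\rho$ applies to each block a 1-Lipschitz diffeomorphism of $\mathbb R^D$ onto $\{|z|<2\}$. The function $P$ is continuously differentiable, and each $\nabla f_a$ is $C$-Lipschitz.

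Assumption A 3.2 says that, while $s_\beta=0$, the direction $u_\beta$ is activated only through the children of $\beta$. Let

$$J:=1+\theta^{-2}\sup_y\|\mu(y)\|$$

### 3.1 The Basic Construction

A linear function $u\cdot z$ is the sum of $\tau(u\cdot z)$ and a remainder of size at most $\eta$. We hide the first part among many decoys. The remainder is small enough to be multiplied by a steep function of a few other blocks, and this lets us encrypt it.

Given $a$, draw the following objects independently.

- For each $\beta\in V$, draw a set $\Lambda^0_\beta$ that contains each symbol independently with probability $p$. The *list* at $\beta$ is $\Lambda_\beta:=\Lambda_\beta^0\cup\{a_\beta\}$. Put $\Lambda_\diamond:=\{0\}$.
- Draw $b$ uniform labels $\xi_i=(e_i,j_i)$.

Define the set $\mathcal B$ of *blocked* nodes recursively. The root is not blocked. A node of $V_{t-1}$ is blocked if its last coordinate is one of $j_1,\dots,j_b$, or if it is a child, with any label, of a blocked node.

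If a fraction $x$ of $V_t$ is blocked, then at most a fraction $b/M+dx$ of $V_{t-1}$ is blocked. Hence

$$|\mathcal B\cap V_t|/|V_t|\le d^Tb/M\le Q^{-7}\quad\text{for all }t \tag{5}$$

Now set

$$H_\beta(y):=\Big(\max_{\alpha\in\Lambda_\beta}w_\alpha\cdot y_\beta-\eta\Big)_+-\Big(\max_{\alpha\in\Lambda_\beta}(-w_\alpha\cdot y_\beta)-\eta\Big)_+$$

$$v_\beta(y):=\frac1b\sum_{i=1}^b\ \sum_{\alpha\in\Lambda_{\beta\xi_i}}g(y_{\beta\xi_i},y_\beta,w_\alpha\cdot y_{\beta\xi_i})\ w_{\alpha+a_\beta-a_{\beta\xi_i}}$$

and define two random functions on $\mathcal E$:

$$G^1(y):=\Phi(y,H(y)),\qquad G^2(y):=\sum_{t=1}^T\operatorname{Av}_{\beta\in V_t}\mathbf 1\{\beta\notin\mathcal B\}\,\mu_\beta(y)\ v_\beta(y)\cdot\Psi(y_\beta)$$

The following property can be read directly from these formulas.

**P 3.1.** The function $G^1$ is determined by the lists. The function $G^2$ is determined by the lists, the labels, and the *disclosed differences* $a_\beta-a_{\beta\xi_i}$ for $\beta\notin\mathcal B$ and $i\in[b]$.

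**Lemma 3.1.** *Suppose that Assumptions A 3.1 and A 3.2 hold. Then, for almost every $y\in\mathcal E$, we have $\|\nabla G^1(y)\|\le C\sqrt T$ and $\|\nabla G^2(y)\|\le CJ$. Moreover,*

$$\nabla G^1(y)+\nabla G^2(y)=\nabla h_a(y)+Z+E$$

*where $\mathbb EZ=0$, $\mathbb E\|Z\|^2\le CJ^2/b$ and $\mathbb E\|E\|^2\le C/Q^2$.*

*Proof.* Only finitely many Lipschitz functions occur in the construction. Fix a point $y$ at which all of them are differentiable and no $|w_\alpha\cdot y_\beta|$ equals $\eta$.

Write $X\approx Y$ if $\mathbb E\|X-Y\|^2\le C/Q^2$. Let

$$s:=s^a(y),\qquad \bar s_\beta:=\tau(s_\beta),\qquad I_\beta:=\mathbf 1\{|s_\beta|<\eta\}$$

Call $\beta\in V$ *spoiled* if some $\alpha\in\Lambda_\beta^0$ has $|w_\alpha\cdot y_\beta|\ge\eta$. By Property P 2.1, each node is spoiled with probability at most $8M^2p=8M^{-2}$.

First, consider $G^1$. Each $H_\beta$ is a 2-Lipschitz function of $y_\beta$ with values in $[-2,2]$. Thus Assumption A 3.1 gives $\|\nabla G^1\|\le C\sqrt T$. At an unspoiled node, $H_\beta$ has value $\bar s_\beta$ and derivative $(1-I_\beta)u_\beta$. Consequently,

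$$\|s-\bar s\|^2+\mathbb E\|H-\bar s\|^2\le CT/M^2$$

Let $\Phi_{y,\beta}$ and $\Phi_{s,\beta}$ denote the blocks of $\nabla\Phi(y,\bar s)$. Using Assumption A 3.1 again, we obtain

$$\nabla h_a\approx\big(\Phi_{y,\beta}+\Phi_{s,\beta}u_\beta\big)_\beta,\qquad \nabla G^1\approx\big(\Phi_{y,\beta}+(1-I_\beta)\Phi_{s,\beta}u_\beta\big)_\beta$$

If $I_\beta=1$, then $\bar s_\beta=0$ and Assumption A 3.2 applies. Since $g$ is Lipschitz, it follows that

$$\nabla h_a-\nabla G^1\approx\big(I_\beta\,\mu_\beta\,\bar g_\beta\, u_\beta\big)_\beta,\qquad \bar g_\beta:=\operatorname{Av}_\xi g(y_{\beta\xi},y_\beta,s_{\beta\xi}) \tag{6}$$

Next, consider $G^2$. By Property P 2.1, all but at most $n:=8\theta^{-2}\le512T^2$ terms of each inner sum in $v_\beta$ vanish near $y$. Note that

$$n\sqrt T\,Q^{-7/2}\le C/Q \tag{7}$$

The product rule splits $\nabla G^2$ into three parts, which we estimate in order.

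(a) *The derivative falls on $\mu$.* Property P 2.2 gives $|v_\beta\cdot\Psi(y_\beta)|\le Cn\eta$. This part therefore has norm at most $Cn\eta\sqrt T\le C/Q$.

(b) *The derivative falls on $g$.* Consider a direction $\dot y$, with $\dot y_\diamond=0$. Injectivity of $\beta\mapsto\beta\xi_i$ gives

$$\sum_t\operatorname{Av}_{\beta\in V_t}|\dot y_{\beta\xi_i}|^2\le M\|\dot y\|^2$$

By Property P 2.2, the directional derivative is at most

$$Cn\eta\,\frac1b\sum_i\sum_t\operatorname{Av}_{\beta\in V_t}\big(|\dot y_\beta|+|\dot y_{\beta\xi_i}|\big)\le Cn\eta\sqrt{TM}\,\|\dot y\|\le\frac CQ\|\dot y\|$$

(c) *The derivative falls on $\Psi$.* The block at $\beta$ is $\mathbf 1\{\beta\notin\mathcal B\}\mu_\beta\Psi'(y_\beta)v_\beta$. Since $|v_\beta|\le Cn$, this part has norm at most $CJ$. Together with (a) and (b), this proves the bound on $\nabla G^2$.

We now simplify (c). By (5) and (7), removing the indicator changes it by at most $C/Q$. Let

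$$\hat g_\beta:=\frac1b\sum_i g(y_{\beta\xi_i},y_\beta,s_{\beta\xi_i})$$

If $\beta\xi_i$ is not spoiled, then only $\alpha=a_{\beta\xi_i}$ contributes to the $i$th inner sum, because $\eta\le\theta$. Hence

$$\mathbb E|v_\beta-\hat g_\beta u_\beta|^2\le Cn^2/M^2$$

Property P 2.3 now gives

$$\nabla G^2\approx\big(I_\beta\,\mu_\beta\,\hat g_\beta\, u_\beta\big)_\beta \tag{8}$$

Set $Z_\beta:=I_\beta\mu_\beta(\hat g_\beta-\bar g_\beta)u_\beta$. Each $\hat g_\beta$ has mean $\bar g_\beta$ and variance at most $C/b$. The result follows from (6) and (8). ∎

### 3.2 Unbiased Sample Functions

We now take $R$ copies of the problem. On $\mathbb H^R$, use the norm $\|x\|^2:=\operatorname{Av}_{k\in[R]}\|x^k\|^2$. For secrets $\mathbf a=(a^1,\dots,a^R)$, let

$$f_{\mathbf a}(x):=\operatorname{Av}_k f_{a^k}(x^k),\qquad\text{so that}\qquad\nabla f_{\mathbf a}(x)=\big(\nabla f_{a^k}(x^k)\big)_k$$

By (3), the dimension $l=RD|V|$ satisfies

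$$\ln l\le CT\big(T+\ln(Rb)\big) \tag{9}$$

Draw independently lists for every copy, $b$ labels, and a uniform index $\kappa\in[R]$. Let $G^1_k$ and $G^2_k$ be the resulting functions for copy $k$, and put

$$G(x):=\operatorname{Av}_k\Big[P(x^k)+G^1_k(\rho(x^k))+R\,\mathbf 1\{\kappa=k\}\,G^2_k(\rho(x^k))\Big]$$

Let $\tilde G$ be the convolution of $G$ with a fixed smooth probability density supported in the ball of radius $1/Q$. Using an independent coin, define the sample function

$$F:=\begin{cases}\tilde G&\text{with probability }1-1/Q\\ \mathbb E\tilde G+Q\,(f_{\mathbf a}-\mathbb E\tilde G)&\text{with probability }1/Q\end{cases} \tag{10}$$

In the second case, we call the sample function *exceptional*.

**Lemma 3.2.** *Suppose that Assumptions A 3.1 through A 3.3 hold. Then $F$ takes finitely many values, each a continuously differentiable function, and $\mathbb EF=f_{\mathbf a}$. For every $x$,*

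$$\|\nabla F(x)-\nabla f_{\mathbf a}(x)\|\le C\big(\sqrt T+J\sqrt R\big)$$

$$\mathbb E\|\nabla F(x)-\nabla f_{\mathbf a}(x)\|^2\le CJ^2\big(R-1+1/b\big)$$

*Proof.* The first assertions follow from (10). By Lemma 3.1, for almost every $x$ the $k$th component of $\nabla G-\nabla f_{\mathbf a}$ is

$$\rho'(x^k)^{\mathsf T}\Big[Z_k+E_k+\big(R\mathbf 1\{\kappa=k\}-1\big)\nabla G^2_k\Big]$$

The factor $R\mathbf 1\{\kappa=k\}-1$ has mean zero and is independent of $G^2_k$. Its square, averaged over $k$, equals $R-1$. Also, $\|Z_k+E_k\|\le C(\sqrt T+J)$.

Hence $G$ satisfies both stated bounds almost everywhere, as well as $\|\mathbb E\nabla G-\nabla f_{\mathbf a}\|\le C/Q$. Convolution changes $\nabla f_{\mathbf a}$ by at most $C/Q$. By Jensen's inequality, $\tilde G$ therefore satisfies all three bounds at every $x$.

It follows that the gradient of the exceptional function is within $C$ of $\nabla f_{\mathbf a}$. Its contribution to the variance is at most $C/Q\le C/b$. ∎

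### 3.3 The Information in a Sample

An *estimator* is a measurable function $\hat x$ of $N$ independent sample functions and an independent random seed. It may depend on everything in our construction except the secrets.

**Theorem 3.3.** *Suppose that Assumptions A 3.1 through A 3.3 hold. Let $\mathbf a$ be uniformly distributed, and let $\hat x$ be an estimator that uses $N\le RT/2$ sample functions of the form (10). Then, with probability at least $9/10$, at least $R/2$ copies $k$ satisfy*

$$s^{a^k}_*\big(\rho(\hat x^k)\big)<1/2 \tag{11}$$

*Proof.* Except on an event of probability at most $N/Q+(Nb)^2/M\le1/40$, no sample function is exceptional and the $Nb$ labels have distinct second coordinates. Condition on coins, labels and indices $\kappa_1,\dots,\kappa_N$ with these properties. They are independent of $\mathbf a$.

At most $N/T\le R/2$ copies are selected $T$ or more times. Fix one of the other copies $k$, so that $\mathcal I:=\{i:\kappa_i=k\}$ has at most $T-1$ elements. By Property P 3.1, only the samples in $\mathcal I$ disclose differences of $a:=a^k$.

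Let $\mathcal U$ be the set of nodes reached from the root by a sequence of labels that belong to *distinct* samples in $\mathcal I$. The empty sequence is allowed. Then $|\mathcal U|\le(Tb)^T\le Q^T$.

We claim that every disclosed difference $a_\beta-a_{\beta\xi}$ involves either two nodes of $\mathcal U$ or none. Let the difference be disclosed by sample $i$. Thus $\xi$ is a label of sample $i$, and $\beta$ is not blocked for sample $i$.

**Case (a):** $\beta\in\mathcal U$. Suppose that $\beta$ is reached by $m$ labels. Following a label leads to a node that is blocked for the owner of that label, and all descendants of that node are also blocked for it. Hence $i$ owns none of the $m$ labels. This gives $m\le|\mathcal I|-1\le T-2$. Therefore $\beta\notin V_1$, and appending $\xi$ shows that $\beta\xi\in\mathcal U$.

**Case (b):** $\beta\xi\in\mathcal U$. The last coordinate of $\beta\xi$ identifies $\xi$ among all the sampled labels. Thus a sequence that places $\beta\xi$ in $\mathcal U$ must end with $\xi$. Injectivity of $\beta\mapsto\beta\xi$ gives $\beta\in\mathcal U$.

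This proves the claim. Now condition further on:

- the seed, and the secrets and lists of all other copies;
- the symbols and lists of copy $k$ outside $\mathcal U$;
- the differences $a_\beta-a_*$ for $\beta\in\mathcal U$.

The symbol $a_*$ is still uniform on $\mathbb Z_q$. By the claim, all disclosed differences are now fixed. Hence $\hat x$ is a function of the collection $\Lambda$ of the $N|\mathcal U|$ remaining lists.

Let $\mathbb P_0$ be the law of these lists without the inserted symbols $a_\beta$. The law of $\Lambda_\beta^0\cup\{a_\beta\}$ is the law of $\Lambda_\beta^0$ conditioned to contain $a_\beta$. Therefore

$$\mathbb P(\Lambda=\lambda,\ a_*=\alpha)\le q^{-1}p^{-N|\mathcal U|}\,\mathbb P_0(\lambda)\quad\text{for all }\lambda,\alpha$$

For each $\lambda$, Property P 2.1 shows that at most 32 values of $a_*$ violate (11). By (3), the probability that copy $k$ violates (11) is therefore at most

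$$32\,q^{-1}M^{4Q^{T+1}}\le32/M$$

Summing over the copies, the total failure probability is at most $1/40+32R/M<1/10$. ∎

## 4 Two Families of Objective Functions

Next, we construct functions of the form (4) whose gradient is bounded away from zero whenever (11) holds.

### 4.1 A Nonconvex Family

To obtain the product in (1), we need $J$ to be bounded independently of $T$. We achieve this by making $\mu$ vanish beyond the first few unfinished levels.

Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $\nu:=1/100$, and let $\nu_1\in(0,1/4]$ be an absolute constant to be chosen below. Define

$$\gamma(s):=1-\chi(2s),\qquad\omega(z):=\chi(2|z|^2)^2,\qquad\phi(s):=\nu_1\tanh(s/\nu_1)$$

For $\beta\in V_t$, let

$$A_\beta:=\operatorname{Av}_\xi\gamma(s_{\beta\xi}),\quad\bar\omega_t:=\operatorname{Av}_{\beta'\in V_t}\omega(y_{\beta'}),\quad W_t:=\sum_{i<t}\bar\omega_i,\quad\mu_\beta:=\chi(W_t)\,\omega(y_\beta)$$

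In particular, $A_\beta=1$ on $V_1$. Set

$$B_\beta:=2+s_\beta-(1-\mu_\beta)\phi(s_\beta)\in[0,4],\qquad\Phi(y,s):=-\sum_t\operatorname{Av}_{\beta\in V_t}A_\beta B_\beta$$

Finally, define $f_a$ by (4), with

$$\rho(z):=\frac z{\sqrt{1+|z|^2/4}},\qquad P(x):=4\nu\sum_t\operatorname{Av}_{\beta\in V_t}\sqrt{1+|x_\beta|^2/4}$$

**Lemma 4.1.** *These functions satisfy Assumptions A 3.1 through A 3.3 with $J\le C$. In addition, $\|\nabla f_a\|\le C\sqrt T$ and $f_a(0)-\inf f_a\le4T$.*

*Proof.* Let $\mathcal T:=\{t:W_t<2\}$. This is an initial segment of $[T]$, and $\bar\omega_t\le1$, so

$$\sum_{t\in\mathcal T}\bar\omega_t\le3 \tag{12}$$

For $t\notin\mathcal T$, the function $\chi$ and its derivatives vanish at $W_t$. In particular, $\|\mu\|^2\le3$. Put $Y_t:=\operatorname{Av}_{\beta\in V_t}\omega(y_\beta)A_\beta\phi(s_\beta)$. Then $|Y_t|\le\nu_1\bar\omega_t$ and

$$\Phi=-\sum_t\operatorname{Av}_{\beta\in V_t}A_\beta\big(2+s_\beta-\phi(s_\beta)\big)-\sum_t\chi(W_t)Y_t \tag{13}$$

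We first compute the gradient. For $\beta=(\beta',j)\in V_t$, we have $\nabla_{s_\beta}\Phi=-\Gamma_\beta$, where

$$\Gamma_\beta:=A_\beta\big[1-(1-\mu_\beta)\phi'(s_\beta)\big]+\gamma'(s_\beta)\operatorname{Av}_eB_{\pi_e^{-1}\beta'} \tag{14}$$

At the root, the last term is absent. Both terms are nonnegative and bounded.

Also, $\nabla_{y_\beta}\Phi=\delta_\beta y_\beta$, where

$$\delta_\beta:=-8\,(\chi\chi')(2|y_\beta|^2)\Big[\chi(W_t)A_\beta\phi(s_\beta)+\sum_{i>t}\chi'(W_i)Y_i\Big]$$

By (12), $|\delta_\beta|\le8\|\chi'\|_\infty(1+3\|\chi'\|_\infty)\nu_1$. We fix $\nu_1$ so that

$$|\delta_\beta|\le\nu/2 \tag{15}$$

Next, we bound the second derivatives. Let dots denote derivatives along a line with unit direction $(\dot y,\dot s)$. Put

$$n_t^2:=\operatorname{Av}_{V_t}\big(|\dot y_\beta|^2+\dot s_\beta^2\big)+\operatorname{Av}_{V_{t-1}}\dot s_\beta^2$$

with the last term omitted for $t=1$. Then $\sum_tn_t^2\le2$. Since $\beta\xi$ is uniform on $V_{t-1}$, the first sum in (13) has second derivative bounded by $C\sum_tn_t^2\le C$.

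Using $|\nabla\omega|\le C\sqrt\omega$ and the Cauchy–Schwarz inequality, we get

$$|\dot{\bar\omega}_t|+|\dot Y_t|\le C\sqrt{\bar\omega_t}\,n_t,\qquad|\ddot{\bar\omega}_t|+|\ddot Y_t|\le Cn_t^2$$

Thus (12) gives $|\dot W_t|+|\ddot W_t|\le C$ for $t\in\mathcal T$. The second sum in (13) therefore has second derivative bounded by

$$C\sum_{t\in\mathcal T}\big(\bar\omega_t+\sqrt{\bar\omega_t}\,n_t+n_t^2\big)\le C$$

This proves Assumption A 3.1. The same estimates give $\|\dot\mu\|\le C$. By (14), Assumption A 3.2 holds with $g(z',z,s)=-\gamma(s)$ and $\theta=1/2$. Hence $J\le C$.

On each block, $\rho$ is 1-Lipschitz and has bounded second derivative, and $\nabla P=\nu\rho$. The gradient $\nabla h_a$ is $C$-Lipschitz and has bounded blocks. The chain rule now gives Assumption A 3.3 and $\|\nabla f_a\|\le C\sqrt T$. Finally, $-4T\le\Phi\le0$ and $P$ is minimized at 0, so $f_a(0)-\inf f_a\le4T$. ∎

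**Lemma 4.2.** *If $s^a_*(\rho(x))<1$, then $\|\nabla f_a(x)\|\ge c_0:=1/5000$.*

*Proof.* Let $y:=\rho(x)$ and $s:=s^a(y)$. Let $X_\beta$ be the block of $\nabla f_a(x)$ at $\beta\in V_t$. We first show that

$$W_t\le1,\quad A_\beta\ge\tfrac12,\quad s_\beta<1\qquad\Longrightarrow\qquad|X_\beta|\ge\nu/8 \tag{16}$$

Drop the index $\beta$. Write $y=su+y^\perp$ and $\lambda:=(1-|y|^2/4)^{1/2}$. Since $\rho'=\lambda(I-yy^{\mathsf T}/4)$, we have

$$X=\nu'y-\lambda\Gamma\,(u-sy/4),\qquad\nu':=\nu+\lambda^3\delta$$

By (15), $\nu'\in[\nu/2,2\nu]$. Also, $u\cdot X=\nu's-\lambda\Gamma(1-s^2/4)$. We consider three cases.

**Case (a):** $s\le-1/2$. Then $u\cdot X\le-\nu/4$.

**Case (b):** $|y^\perp|\ge1/2$. The vector $v:=(1-s^2/4)y^\perp+(s/4)|y^\perp|^2u$ is orthogonal to $u-sy/4$. It satisfies $v\cdot y=|y^\perp|^2$ and $|v|\le2|y^\perp|$. Hence $|X|\ge\nu'|y^\perp|/2\ge\nu/8$.

**Case (c):** $-1/2<s<1$ and $|y^\perp|<1/2$. Then $\lambda\ge3/4$. If $|s|\le1/2$, then $|y|^2\le1/2$ and $\mu=1$. Otherwise $\phi'(s)\le1/2$. In both situations (14) gives $\Gamma\ge1/4$. Hence $u\cdot X\le2\nu-9/64<-\nu/8$.

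This proves (16). Let $o_t$ be the fraction of nodes of $V_t$ with $s_\beta<1$, and put $o_0:=0$. If $s_\beta\ge1$, then $\gamma(s_\beta)=1$ and $\omega(y_\beta)=0$. In particular, $\bar\omega_t\le o_t$.

For $t\ge2$, apply (2) to $\varphi(\beta):=\operatorname{Av}_j[1-\gamma(s_{(\beta,j)})]$. This function has values in $[0,1]$ and mean at most $o_{t-1}$. It follows that the fraction of $V_t$ on which $A_\beta<1/2$ is at most

$$4\operatorname{Av}_{V_t}(1-A_\beta)^2\le4o_{t-1}^2+o_{t-1}/4$$

For $t=1$, this fraction is zero. Consequently, if $\sum_{i<t}o_i\le1/16$, then $W_t\le1$, and (16) gives

$$o_t\le(8/\nu)^2\operatorname{Av}_{V_t}|X_\beta|^2+o_{t-1}/2$$

Suppose that $\|\nabla f_a(x)\|<c_0$. Then the first terms on the right sum to less than $1/32$. By induction, $\sum_{i\le t}o_i\le1/16$ for every $t$. This contradicts $o_T=1$. ∎

### 4.2 A Convex Family

Let $\theta:=1/(8T)$. Let $\psi(s',s)$ be one half of the squared distance from $(s',s)$ to the convex set

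$$\{(s',s):s'-s\le2\theta,\ s\ge-\theta\}$$

Then $\psi$ is convex, has a 1-Lipschitz gradient, and satisfies $\psi(1,1)=0$ and

$$\tfrac14(s'-s-2\theta)_+^2\le\psi(s',s)\le\tfrac12(s'^2+s^2) \tag{17}$$

If $s'\le\theta$, then the nearest point of the set is $(s',\max\{s,-\theta\})$. Hence

$$\partial_1\psi(s',s)=0\quad\text{and}\quad\partial_2\psi(s',0)=0\qquad\text{for }s'\le\theta \tag{18}$$

Fix a smooth convex function $\varsigma$ with $\varsigma(r)=0$ for $r\le-1$ and $\varsigma(r)=r$ for $r\ge1$. Then $0\le\varsigma'\le1$ and $\varsigma(r)\ge r_+$. Let $P_0(z',z):=4(|z'|^2+|z|^2)-9$. With $x_\diamond:=w_0$, set

$$\Phi(y,s):=\sum_t\operatorname{Av}_{\beta\in V_t,\,\xi}\ \varsigma\big(\psi(s_{\beta\xi},s_\beta)-P_0(y_{\beta\xi},y_\beta)\big)$$

$$P(x):=\sum_t\operatorname{Av}_{\beta\in V_t,\,\xi}P_0(x_{\beta\xi},x_\beta)$$

Let $\rho$ be a radial 1-Lipschitz diffeomorphism onto $\{|z|<2\}$ that is the identity on $\{|z|^2\le3\}$. Define $f_a$ by (4).

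**Lemma 4.3.** *These functions satisfy Assumptions A 3.1 through A 3.3 with $J\le CT^{5/2}$. The function $f_a$ is convex and has a minimizer of norm $\sqrt T$. If $s^a_*(\rho(x))<1/2$, then $\|\nabla f_a(x)\|\ge T^{-3/2}/192$.*

*Proof.* On its bounded domain, each term of $\Phi$ has a bounded, $C$-Lipschitz gradient. Since $\beta\xi$ is uniform on its level, Assumption A 3.1 follows. By (18), Assumption A 3.2 holds with $\mu_\beta=1$ and

$$g(z',z,s'):=\varsigma'\big(\psi(s',0)-P_0(z',z)\big)\,\partial_2\psi(s',0)$$

This also gives the bound on $J$.

For unit vectors $u'$ and $u$, (17) shows that $\varsigma(\psi(u'\cdot z',u\cdot z)-P_0(z',z))$ vanishes when $|z'|^2+|z|^2\ge3$. Thus composing this term with $\rho$ does not change it. Therefore $f_a$ is a sum over $t$ of averages of the functions

$$P_0(z',z)+\varsigma\big(\psi(u'\cdot z',u\cdot z)-P_0(z',z)\big) \tag{19}$$

Each has a globally $C$-Lipschitz gradient, which proves Assumption A 3.3. Each is convex, since $(r,r')\mapsto r'+\varsigma(r-r')$ is convex and nondecreasing in both arguments.

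The function (19) is at least $\max\{\psi,P_0\}\ge0$, and it vanishes at $(u',u)$. Hence $x^*:=(u_\beta)_\beta$ is a minimizer, with $f_a(x^*)=0$ and $\|x^*\|=\sqrt T$. Also, $f_a(x)\ge4\|x\|^2-9T$.

Now let $s:=s^a(\rho(x))$ satisfy $s_*<1/2$. Since $P(x)\ge P(\rho(x))$, we obtain from (17), Jensen's inequality and telescoping that

$$f_a(x)\ge\sum_t\operatorname{Av}_{\beta\in V_t,\,\xi}\psi(s_{\beta\xi},s_\beta)\ge\frac{(1-s_*-2\theta T)_+^2}{4T}\ge\frac1{64T}$$

By convexity,

$$\|\nabla f_a(x)\|\ge\frac{f_a(x)}{\|x-x^*\|}\ge\frac{f_a(x)}{\sqrt T+\frac12\sqrt{f_a(x)+9T}}$$

The right side increases with $f_a(x)$, so it is at least $T^{-3/2}/192$. ∎

## 5 Sample Size Bounds

We return to problem (P) with the Euclidean norm, and consider the following assumptions.

**A 5.1.** The sample functions are continuously differentiable. For every $x$, we have $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.

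**A 5.2.** The gradient $\nabla f$ is $L$-Lipschitz.

**A 5.3.** $f(0)-\inf f\le\Delta$.

For completeness, we begin with the known upper bound [9].

**Proposition 5.1.** *Suppose that Assumptions A 5.1 through A 5.3 hold with $\sigma>0$. Then, in every dimension, $\lceil8L\Delta/\varepsilon^2\rceil\lceil4\sigma^2/\varepsilon^2\rceil$ sample functions suffice to find $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1/2$.*

*Proof.* Call the two factors $n$ and $m$. Let $x_0:=0$ and $x_{i+1}:=x_i-g_i/L$, where $g_i$ is the average gradient of $m$ new sample functions at $x_i$. Then

$$2L\big(f(x_i)-f(x_{i+1})\big)\ge\|\nabla f(x_i)\|^2-\|g_i-\nabla f(x_i)\|^2$$

Choose $\hat x$ uniformly from $x_0,\dots,x_{n-1}$. Summing gives $\mathbb E\|\nabla f(\hat x)\|^2\le2L\Delta/n+\sigma^2/m\le\varepsilon^2/2$. Markov's inequality completes the proof. ∎

We can now prove the main result.

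**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\sigma,\varepsilon>0$ satisfy $\varepsilon^2\le cL\Delta$. Then there is a finite family of problems in some $\mathbb R^l$, all satisfying Assumptions A 5.1 through A 5.3, such that every estimator that uses*

$$N\le c\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$

*complete sample functions has $\mathbb P(\|\nabla f(\hat x)\|>\varepsilon)\ge9/10$ for some problem in the family. All sample functions are $C(\sqrt{L\Delta}+\sigma)$-Lipschitz, and*

$$\ln l\le C\,\frac{L\Delta}{\varepsilon^2}\Big(\frac{L\Delta}{\varepsilon^2}+\Big|\ln\frac\sigma\varepsilon\Big|\Big)$$

*Proof.* Use the family of Section 4.1 with the sample functions (10). By Lemmas 3.2 and 4.1, there is an absolute constant $C_1$ such that:

- $\nabla f_{\mathbf a}$ is $C_1$-Lipschitz, and $f_{\mathbf a}(0)-\inf f_{\mathbf a}\le4T$;
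- the variance is at most $C_1(R-1+1/b)$;
- $\|\nabla F\|\le C_1\sqrt{T+R}$.

By Theorem 3.3 and Lemma 4.2, every estimator with $N\le RT/2$ satisfies $\|\nabla f_{\mathbf a}(\hat x)\|\ge c_0/\sqrt2$ with probability at least $9/10$. This holds for uniformly distributed $\mathbf a$, and hence for some fixed $\mathbf a$.

Put $\lambda:=2\varepsilon/c_0$ and $\ell:=C_1\lambda/L$, and replace $F$ by $\lambda\ell F(\cdot/\ell)$. This multiplies gradients by $\lambda$ and values by $C_1\lambda^2/L$. The new objective function has an $L$-Lipschitz gradient. Choose

$$T:=\Big\lfloor\frac{L\Delta}{4C_1\lambda^2}\Big\rfloor,\qquad R:=1+\Big\lfloor\frac{\sigma^2}{2C_1\lambda^2}\Big\rfloor,\qquad b:=\Big\lceil\frac{2C_1\lambda^2}{\sigma^2}\Big\rceil$$

If $c$ is small enough, then $T\ge2$ and the stated bound on $N$ is at most $RT/2$. Assumptions A 5.1 through A 5.3 hold, and $\lambda c_0/\sqrt2>\varepsilon$. Finally, $\lambda\sqrt{T+R}\le C(\sqrt{L\Delta}+\sigma)$, and the bound on $l$ follows from (9). ∎

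Theorem 5.2 also applies when the noise is controlled only through a Lipschitz constant. Recall that $x$ is *$(\delta,\varepsilon)$-stationary* in the sense of Goldstein if some convex combination of generalized gradients at points within distance $\delta$ of $x$ has norm at most $\varepsilon$.

**Corollary 5.3.** *Consider problems with $K$-Lipschitz sample functions that satisfy Assumption A 5.3, and estimators that succeed with probability at least $1/2$ in every dimension.*

*(a) Under Assumption A 5.2, with $\varepsilon^2\le cL\Delta$ and $L\Delta\le K^2$, finding an $\varepsilon$-stationary point requires at least $cK^2L\Delta/\varepsilon^4$ complete sample functions.*

*(b) If $\delta\varepsilon\le c\Delta$ and $\Delta\varepsilon\le K^2\delta$, then finding a $(\delta,\varepsilon)$-stationary point requires at least $cK^2\Delta/(\delta\varepsilon^3)$ complete sample functions.*

*Proof.* (a) Let $C\ge1$ be the constant of Theorem 5.2. Apply that theorem with $\sigma=K/(2C)$ and with $\Delta/(4C^2)$ in place of $\Delta$.

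(b) Put $L:=\varepsilon/\delta$. If $\nabla f$ is $L$-Lipschitz, then every $(\delta,\varepsilon)$-stationary point satisfies $\|\nabla f(x)\|\le2\varepsilon$. Apply (a) with $2\varepsilon$ in place of $\varepsilon$. ∎

The order in (b) is attained by the algorithm of [5], where the reduction to the smooth case also appears. Kornowski [13] gives tight lower bounds for first-order queries in that problem. Part (b) concerns the number of samples when queries are free.

Finally, we treat convex objective functions.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let $L,r_0,\sigma,\varepsilon>0$ satisfy $\varepsilon\le cLr_0$. Then there is a finite family of problems in some $\mathbb R^l$, all satisfying Assumptions A 5.1 and A 5.2, in which $f$ is convex and has a minimizer of norm at most $r_0$. Every estimator that uses $N\le c\sqrt{Lr_0/\varepsilon}$ complete sample functions has $\mathbb P(\|\nabla f(\hat x)\|>\varepsilon)\ge9/10$ for some problem in the family. The sample functions are not required to be convex.*

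*Proof.* Use the family of Section 4.2 with $R=1$. Let $C_1$ be an absolute Lipschitz constant for $\nabla f_a$, and put

$$T:=\Big\lfloor\sqrt{\frac{Lr_0}{200C_1\varepsilon}}\Big\rfloor,\qquad\ell:=\frac{r_0}{\sqrt T},\qquad\lambda:=\frac{L\ell}{C_1}$$

For small $c$ we have $T\ge2$. Replace $F$ by $\lambda\ell F(\cdot/\ell)$. The new objective function is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm $r_0$. By Lemmas 3.2 and 4.3, the variance is at most $C\lambda^2T^5/b$. This is at most $\sigma^2$ when $b$ is large.

Theorem 3.3 and Lemma 4.3 show that, for $N\le T/2$ and some secret,

$$\|\nabla f(\hat x)\|\ge\frac{Lr_0}{192\,C_1T^2}>\varepsilon$$

with probability at least $9/10$. ∎

Remarks:

- For the class in Theorem 5.4, with error measured in expectation, Foster et al. [8] prove the upper bound $\tilde O(\sqrt{Lr_0/\varepsilon}+\sigma^2/\varepsilon^2)$ and the lower bound $\Omega(\sigma^2/\varepsilon^2)$. Theorem 5.4 supplies the missing term. The sample size for this class is thus determined up to logarithmic factors.
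- Both lower bounds persist as $\sigma\downarrow0$, although one sample function suffices when $\sigma=0$.
- The problems in Theorem 5.2 have finitely many sample functions, all continuously differentiable and Lipschitz. They therefore satisfy the sampling assumptions of [1], and their sample averages converge almost surely in the Lipschitz norm on compact sets.
- The curvature of the sample functions is very large in our construction. Some such feature is necessary, since order $\varepsilon^{-3}$ is attainable when sample gradients are uniformly Lipschitz [6].
- We do not know whether the lower bound (1) holds for complete sample functions in dimension polynomial in $1/\varepsilon$.
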